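\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomly Initialized Neural Networks\\ Are Only as Wide as the Rank of Their Update}
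\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rauchwerger, Jegelka and Levie showed that multilayer perceptrons with weights of order $1/n$ stop gaining expressive power as their width $n$ grows. Networks used in practice lie outside this model, because they start from random weights of order $1/\sqrt n$. We prove that width saturates for Gaussian initializations as well, in a class of architectures that includes convolutional, residual, recurrent, graph and attention networks. With high probability over the initialization, every network with bounded operator norms whose update has numerical rank $k$ is within $\epsilon$, on all inputs, of a network with the same architecture and width $\widetilde O(kD/\epsilon^6)$, where $D$ is the input dimension. The update may depend on the initialization in any way. For transformer encoders, one narrow network serves all context lengths. The proof rests on a regularity lemma: outside a subspace of dimension $\widetilde O(k/\epsilon^2)$, the trained weights can be replaced by fresh noise. This dimension is optimal up to a logarithm. It follows that networks within bounded distance of their initialization are not universal approximators of Lipschitz functions, even when all widths are allowed.
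\end{abstract}

\section{Introduction}

The simplest way to enlarge a neural network is to make it wider. With unrestricted weights this always helps in the end, since wide networks approximate every continuous function \cite{leshno}. Training, however, does not explore unrestricted weights. It starts from random matrices, and in experiments the distance it travels hardly grows with the width \cite{nk}. In the maximal update parametrization, under which wide networks learn features \cite{yanghu}, a trained layer of width $n$ has the form
\[
W=\sigma G+\Delta .
\]
Here $G$ has independent Gaussian entries of order $1/\sqrt n$, and the update $\Delta$ has entries of order $1/n$.

Rauchwerger, Jegelka and Levie \cite{rjl} recently analyzed ReLU multilayer perceptrons (MLPs) with $\sigma=0$, which they call strongly dense. Using the weak regularity lemma \cite{fk}, they compress any such network to width $2^{O(1/\epsilon^2)}$ with uniform error $\epsilon$, and they deduce that these networks are not universal. They propose extending this saturation effect to a theory that covers convolution and attention. Such a theory also has to account for $G$, whose entries are much larger than those of $\Delta$. We therefore ask: \textbf{Does width add expressive power to a randomly initialized network whose update is bounded?}

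The random part changes the problem. A constant fraction of the singular values of $G$ are of order one, so $G$ has no good low-rank approximation. Nor can $G$ be treated as independent noise. The update is chosen after $G$ is drawn, and it can steer activations toward directions in which $G$ behaves atypically. We show that such directions are few, and that the answer is no. For a fixed architecture and norm bound, the useful width is at most the numerical rank of the update, times the input dimension, times a power of $1/\epsilon$, up to logarithms.

Earlier work approaches this question from three sides. Compression bounds such as \cite{arora,suzuki} assume noise stability, or spectral decay of the weights or features, and \cite{egm} studies pruning and quantization of wide MLPs. Capacity bounds around a fixed reference matrix \cite{bft,dg} grow with the width for deep networks whose update is bounded only in Frobenius norm, and Magen and Shamir \cite{ms} show that a badly chosen reference matrix can give unbounded capacity. Tensor programs \cite{yang,yanghu} describe the infinite-width limits of general architectures, and quantitative versions are now available \cite{amt,qtp,mup}. These limit theorems concern the initialization or the output of a prescribed training algorithm. A statement about expressive power must hold for all updates at once. We know of no earlier theorem that compresses all of them to a width independent of $n$, even for MLPs.

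\textbf{Contributions.}
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=*]
\item We prove that width saturates around a Gaussian initialization, with polynomial bounds, for architectures with weight sharing, normalization and attention (Theorem~\ref{thm:main}). Moreover, low-rank updates of a single narrow random network imitate all the wide networks. For transformer encoders the bound is independent of the context length (Corollary~\ref{cor:transformer}).
\item We prove a regularity lemma for trained weights (Theorem~\ref{thm:reg}). It splits them into a low-rank part that must be kept and a remainder that may be drawn again.
\item We deduce that these networks are not universal (Theorem~\ref{thm:nonuniv}). We also show that polynomial compression fails if either the randomness of the initialization or the rank bound is dropped (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

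This section defines architectures independently of their width, and then describes the initialization and the update. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. Throughout, $0<\epsilon<1$.

\paragraph{Activations and Weights.}
Activations belong to $H=L^2(S)$, where $S$ is a probability space of neurons. A network has \emph{width} $n$ if $S=[n]$ with the uniform measure. We then write $H_n$, so that $\ip uv=\frac1n\sum_iu_iv_i$. The input $x$ belongs to a subset $\cX$ of the unit ball of a $D$-dimensional normed space. It is read through vectors in Euclidean $\R^d$, such as tokens or patches, where $d\le D$.

The weights are a tuple $W=(W_1,\dots,W_M)$. Each $W_j$ is either an \emph{input weight} $\R^d\to H$ or a \emph{hidden weight} $H\to H$. Operations on tuples act componentwise. We write $\|W\|$ for the largest operator norm, $\rank W$ for the sum of the ranks, and $\|W\|_{\HS}^2$ for the sum of the squared Hilbert--Schmidt norms. For a hidden weight on $H_n$, the Hilbert--Schmidt norm is the usual Frobenius norm.

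\paragraph{Architectures.}
We use a Lipschitz version of the tensor programs of \cite{yang}. Fix $\kappa\ge1$.

\begin{definition}[Architecture]\label{def:arch}
An \emph{architecture} is a list of $T$ instructions. Each creates a vector in $H$ or a scalar, in one of four ways.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item \emph{Linear:} $v=W_je$. If $W_j$ is hidden, $e$ is an earlier vector. Otherwise $e=\xi(x)$ for a $1$-Lipschitz map $\xi$ from $\cX$ to the unit ball of $\R^d$.
\item \emph{Activation:} $v=\phi(u_1,\dots,u_p)$, applied neuron by neuron to earlier vectors. We require
\[
|\phi(z)-\phi(z')|\le\sum_a\kappa_a|z_a-z_a'|\quad\text{with}\quad \sum_a\kappa_a\le\kappa,
\qquad
|c\,\phi(z/c)-\phi(z)|\le\kappa|c-1|\quad\text{for all }c>0 .
\]
\item \emph{Inner product:} $s=\ip u{u'}$ for earlier vectors $u,u'$.
\item \emph{Mixing:} $v=\sum_ac_a(x,\mathbf s)u_a$, where $\mathbf s$ is a tuple of earlier scalars. We require $\|c(x,0)\|_1\le\kappa$ and $\|c(x,\mathbf s)-c(x',\mathbf s')\|_1\le\kappa(\|x-x'\|+\|\mathbf s-\mathbf s'\|_\infty)$.
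\end{itemize}
Each weight is used at least once, so $M\le T$. The last instruction is an inner product, and its value is the \emph{output} $f_W(x)$. The \emph{depth} is the length of the longest chain of dependent instructions.
\end{definition}

The second condition on $\phi$ holds for positively homogeneous functions, such as ReLU and max pooling. It also holds whenever $\phi$ is $C^1$ and $|\phi(z)-z\cdot\nabla\phi(z)|\le\kappa$, which covers GELU, SiLU, softplus, tanh, the sigmoid and constants. Biases and readout vectors are linear instructions with constant $\xi$. Reusing weights gives convolution and recurrence. Mixing gives residual connections, graph aggregation, softmax attention with logits $\ip u{u'}$, and the normalization $u\mapsto u/\sqrt{\ip uu+c_0}$ with $c_0>0$. A layer whose width is a fixed multiple of $n$ is split into blocks. The definition excludes transposes of hidden weights and unclipped coordinatewise products, such as gated linear units and trainable normalization gains.

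\paragraph{Traces and Stability.}
Fix a norm bound $B\ge2$. An \emph{$\alpha$-trace} of $(W,x)$ is an assignment of values to all vectors and scalars under which every instruction holds up to an error of norm at most $\alpha$. The $0$-trace is the forward pass.

\begin{lemma}[Stability]\label{lem:stab}
There is $\Lambda\ge\max(B,\kappa)$, depending only on $B$, $\kappa$ and the depth, such that the following hold on every probability space whenever $\|W\|,\|W'\|\le8B$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item For $\alpha\le1$, all values of an $\alpha$-trace have norm at most $\Lambda$, and its output is within $\Lambda\alpha$ of $f_W(x)$.
\item $|f_W(x)-f_{W'}(x')|\le\Lambda(\|W-W'\|+\|x-x'\|)$.
\item Freeze the scalars at their values in a $1$-trace. The activations and mixings then express each vector, neuron by neuron, as a function $\Phi$ of the results of the linear instructions. This function is $\Lambda$-Lipschitz in the maximum norm, and $|\Phi(0)|\le\Lambda$.
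\end{enumerate}
\end{lemma}

We fix any $\Lambda\ge\max(B,\kappa)$ with these three properties. For a ReLU MLP with $L$ layers, one can take $T=O(L)$ and $\Lambda=B^{O(L)}$.

\paragraph{Initialization and Update.}
An operator into $H_n$ is \emph{Gaussian} if it maps an orthonormal basis to vectors with independent standard normal coordinates. As matrices, Gaussian input weights have $N(0,1)$ entries and Gaussian hidden weights have $N(0,1/n)$ entries. A \emph{Gaussian tuple} $G=(G_1,\dots,G_M)$ consists of independent Gaussian operators. The \emph{initialization} is $\sigma G=(\sigma_jG_j)_j$, for fixed scales $0\le\sigma_j\le B/4$.

\begin{definition}[Numerical Rank of the Update]
Let $\rank_\delta\Delta$ be the total number of singular values of $\Delta_1,\dots,\Delta_M$ that exceed $\delta$. For an integer $k\ge1$, set
\[
\cW(G,k,\delta)=\{W:\ \|W\|\le B,\ \ \rank_\delta(W-\sigma G)\le k\}.
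\]
\end{definition}

Low-rank adaptation \cite{lora} bounds this rank by design. A bound on the distance from the initialization also bounds it, since
\begin{equation}\label{eq:rank}
\rank_\delta\Delta\le\|\Delta\|_{\HS}^2/\delta^2 .
\end{equation}
The strongly dense networks of \cite{rjl}, with $\xi(x)=x/\sqrt d$, have $\sigma=0$ and $\|W\|_{\HS}$ bounded independently of $n$.

\paragraph{Universal Approximation.}
We write $\|f\|_\infty=\sup_{x\in\cX}|f(x)|$. Let $\mathrm{Lip}(\cX)$ be the set of $1$-Lipschitz functions $\cX\to[-1,1]$. A set of networks is a \emph{universal approximator} of $\mathrm{Lip}(\cX)$ if its closure in $\|\cdot\|_\infty$ contains $\mathrm{Lip}(\cX)$.

\section{Deep Neural Networks as Gaussian Kernels}\label{sec:kernel}

To compare networks of different widths, \cite{rjl} represents them by bounded integral kernels. Such kernels define compact operators, so they cannot represent a Gaussian layer, which nearly preserves the norm of every fixed vector. We use instead the sum of a finite-rank operator and an isometry into a space of Gaussian variables. This is an operator form of the limit in \cite{yang}; see \cite{mup} for operator representations of training limits. The proofs for this section are in Appendix~\ref{app:kernel}.

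\paragraph{Gaussian Kernels.}
Let $\Omega$ be a probability space generated by countably many independent standard normal variables. Divide these variables into $M+1$ infinite families, with closed linear spans $\cG_0,\dots,\cG_M\subset L^2(\Omega)$.

\begin{definition}[Gaussian Kernel]
A \emph{Gaussian kernel} $\cK$ on a finite probability space $(S,\mu)$ consists of linear maps $U_j,V_j$ on $\R^{r_j}$, for $j\in[M]$, with $\|U_j\|\le2B$ and $\|V_j\|\le2$. The map $U_j$ takes values in $L^2(S)$. The map $V_j$ takes values in $L^2(S)$ for a hidden weight and in $\R^d$ for an input weight. The \emph{rank} of $\cK$ is $\sum_jr_j$.
\end{definition}

To evaluate $\cK$, take $H=L^2(S\times\Omega)$, which contains both $L^2(S)$ and $L^2(\Omega)$. Choose linear isometries $J_j$ from the domain of the $j$th weight into $\cG_j$. Then run the architecture with the weights
\begin{equation}\label{eq:kernel}
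K_j=U_jV_j^*+\sigma_jJ_j(I-V_jV_j^*),
\end{equation}
which have norm at most $5B$. Denote the output by $f_\cK$.

\begin{lemma}\label{lem:iso}
The function $f_\cK$ does not depend on the isometries $J_j$.
\end{lemma}

We may therefore choose the isometries after seeing the input and the entire forward pass. The proof of Lemma~\ref{lem:sample} below uses this freedom to handle weight sharing.

\paragraph{Networks Induced by a Kernel.}
If $S=[n]$ with the uniform measure, we obtain a random network of width $n$ by replacing the isometries in \eqref{eq:kernel} with a Gaussian tuple $\Gamma$. The next lemma is a quantitative master theorem in the sense of \cite{yang,amt}. It makes no assumption on individual rows of $U$ and $V$, because an update may concentrate on a few neurons.

\begin{lemma}[Realization]\label{lem:real}
Let $\cK$ be a Gaussian kernel on $[n]$ of rank at most $r$, where $r\ge1$, and suppose that
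\[
n\ge(T\Lambda)^C\bigl(r\epsilon^{-2}+\epsilon^{-6}+D\epsilon^{-2}\log(2/\epsilon)\bigr).
\]
Set $W=UV^*+\sigma\Gamma(I-VV^*)$. With probability at least $1-\exp(-n\epsilon^2/(100\Lambda^4))$, we have $\|W\|\le7B$ and $\|f_W-f_\cK\|_\infty\le\epsilon$.
\end{lemma}

\section{Model Compression}\label{sec:compress}

We compress in three steps. We replace the trained network by a Gaussian kernel of small rank, sample the neurons of that kernel, and realize the sampled kernel as a network. The proofs are in Appendix~\ref{app:compress}.

\paragraph{A Regularity Lemma for Trained Weights.}
The weak regularity lemma says that a graph is indistinguishable, by cuts, from a random graph with a few prescribed block densities. The following theorem says that a trained network is indistinguishable, by its outputs, from a random network with prescribed values on a few directions.

\begin{theorem}[Regularity Lemma]\label{thm:reg}
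Let $\delta=\epsilon/(12\Lambda)$ and $n\ge(T\Lambda)^CD\epsilon^{-2}\log(2/\epsilon)$. With probability at least $1-e^{-n/2}$, a Gaussian tuple $G$ of width $n$ has the following property. For every $W\in\cW(G,k,\delta)$ there is a tuple $P$ of orthogonal projections with
\[
\rank P\le CT\Lambda^4\,k\,\epsilon^{-2}\log(\Lambda/\epsilon)
\]
such that the weights $W'=WP+\sigma\Gamma(I-P)$ satisfy $\|f_W-f_{W'}\|_\infty\le\epsilon$ with probability at least $1-\exp(-n\epsilon^2/(100\Lambda^4))$ over a fresh Gaussian tuple $\Gamma$.
\end{theorem}

The proof is a prediction game. A predictor knows the update and has observed the forward passes on some inputs. It guesses the output on a new input by averaging over the part of $G$ that it has not seen. By Gaussian concentration, a mistake of size $\epsilon$ has probability $e^{-\Omega(n\epsilon^2)}$. Up to small errors there are only $e^{\widetilde O(nk)}$ updates, so none of them causes more than $\widetilde O(k/\epsilon^2)$ mistakes. The width cancels in this ratio. Once no mistake is left to make, the observed directions define $P$.

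The argument has several ancestors. Revealing a few variables to make the rest predictable is the idea of pinning \cite{montanari,rt} and of the information-theoretic regularity lemma \cite{tao}. The conditioning step comes from \cite{bolthausen,bm}. Union bounds at speed $n$ were used to constrain exceptional projections of Gaussian data in \cite{mz}.

\paragraph{Sampling the Neurons of a Kernel.}
Uniform sampling can miss a few neurons that carry most of the signal. We first spread out such neurons by a change of density, a device from the theory of subspace embeddings \cite{blm}.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\cK$ be a Gaussian kernel of rank at most $r$, where $r\ge1$, in which every $V_j$ is an isometry and $\|U_j\|\le B$. For every $N\ge(T\Lambda)^CrD\epsilon^{-4}\log(2r/\epsilon)$ there is a Gaussian kernel $\widehat\cK$ on $[N]$, of the same rank, with $\|f_\cK-f_{\widehat\cK}\|_\infty\le\epsilon$.
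\end{lemma}

Combining the three steps gives the main result.

\begin{theorem}[Saturation of Width]\label{thm:main}
Fix an architecture, and set
\[
\delta=\frac{\epsilon}{C\Lambda},\qquad
r=\bigl\lceil CT\Lambda^4k\epsilon^{-2}\log(\Lambda/\epsilon)\bigr\rceil,\qquad
N_0=\bigl\lceil(T\Lambda)^C\,kD\,\epsilon^{-6}\log^2(2k/\epsilon)\bigr\rceil .
\]
Let $G$ be a Gaussian tuple of any width $n\ge N_0$. With probability at least $1-e^{-n/2}$, both of the following hold.
\begin{enumerate}[label=(\roman*),topsep=2pt]
\item For every $W\in\cW(G,k,\delta)$ and every $N\ge N_0$, the same architecture has weights $\widehat W$ of width $N$ with
\[
\|\widehat W\|\le7B\qquad\text{and}\qquad\|f_W-f_{\widehat W}\|_\infty\le\epsilon .
\]
\item Let $\Gamma$ be an independent Gaussian tuple of width $N\ge N_0^3$. With probability at least $1-\exp(-N\epsilon^2/(C\Lambda^4))$ over $\Gamma$, the weights in (i) can be chosen with $\rank(\widehat W-\sigma\Gamma)\le r$, for all $W\in\cW(G,k,\delta)$ simultaneously.
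\end{enumerate}
\end{theorem}

Inequality \eqref{eq:rank} turns this into a statement about the distance from the initialization.

\begin{corollary}[Bounded Updates]\label{cor:hs}
Let $R\le B$. Theorem~\ref{thm:main} applies to all $W$ with $\|W\|\le B$ and $\|W-\sigma G\|_{\HS}\le R$, with
\[
N_0\le(T\Lambda)^CD\,\epsilon^{-8}\log^2(2/\epsilon).
\]
\end{corollary}

For $\sigma=0$ this gives saturation for strongly dense convolutional and attention networks, the extension proposed in \cite{rjl}. The narrow network obeys a bound on operator norms, whereas the one in \cite{rjl} obeys an entrywise bound.

\paragraph{Transformers of Any Context Length.}
A \emph{transformer encoder} takes a sequence of tokens from the unit ball of $\R^d$, which may include positional features. It applies a fixed sequence of layers. A layer either runs the same instructions on each token separately, or computes unmasked softmax attention $v_a=\sum_b\operatorname{softmax}_b(\ip{u_a}{u'_b})\,z_b$ from earlier vectors of the tokens. Finally, it averages a vector over the tokens and takes the inner product with a readout vector. The same weights act on sequences of all lengths, and $\Lambda$ does not depend on the length.

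\begin{corollary}\label{cor:transformer}
For a transformer encoder, Theorem~\ref{thm:main}(i) holds with the supremum taken over sequences of all lengths, and with $N_0=\lceil C_1\,kd\,\epsilon^{-C}\log^2(2k)\rceil$. The constant $C_1$ depends only on $B$, $\kappa$ and the number of layers and instructions per token.
\end{corollary}

\paragraph{Why Not Prune Directly?}
Keeping $N$ of the $n$ neurons and multiplying their outgoing weights by $n/N$ estimates $\Delta u$ without bias, but it multiplies the variance of $Gu$ by $n/N$. The factor $\sqrt{n/N}$ preserves that variance and erases the signal. The two parts need different scalings, and some directions of $G$ belong to the signal because the update is correlated with them. Theorem~\ref{thm:reg} identifies those directions.

\section{Implications for Approximation}\label{sec:implications}

We now draw the consequences for expressive power and examine the hypotheses. The proofs are in Appendix~\ref{app:implications}.

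\paragraph{Approximation Limits Around a Random Initialization.}
For each $n\ge1$ let $G^{(n)}$ be a Gaussian tuple of width $n$. For $R\le B$, define
\[
\mathcal{NN}(B,R)=\bigcup_{n\ge1}\bigl\{f_W:\ \|W\|\le B,\ \ \|W-\sigma G^{(n)}\|_{\HS}\le R\bigr\}.
\]
Following the strategy of \cite{rjl}, we compare the size of the compressed class with that of $\mathrm{Lip}(\cX)$.

\begin{theorem}[Failure of Universality]\label{thm:nonuniv}
Fix an architecture whose input set $\cX$ is the whole unit ball.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item If $D\ge17$, then almost surely $\mathcal{NN}(B,R)$ is not a universal approximator of $\mathrm{Lip}(\cX)$.
\item If $D\ge C\log(T\Lambda)$, there is a fixed $g\in\mathrm{Lip}(\cX)$ such that, with probability at least $1-e^{-D}$, every $f\in\mathcal{NN}(B,R)$ has $\|f-g\|_\infty\ge1/8$.
\end{enumerate}
\end{theorem}

For a ReLU MLP, part (ii) requires $D\ge CL\log B$. The corresponding threshold in \cite{rjl}, for $\sigma=0$, is exponential in $L\log B$.

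\paragraph{Necessity of the Hypotheses.}
In parts (a) and (b) below, a ReLU MLP has layers $h\mapsto\ReLU(W_jh+b_j)$ and output $\ip ah$.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Let $W'$ be a ReLU MLP of width $m$. For every tuple $G$ of width $n\ge m$ there are weights $W$ with $f_W=f_{W'}$, $\rank(W-\sigma G)\le Mm$ and $\|W\|\le\|W'\|+\|\sigma G\|$.
\item Let $p$ be odd and large in terms of $B$, and let $\cX$ be the Euclidean unit ball of $\R^{2p}$. There is a deterministic ReLU MLP, with two hidden layers and weights of norm at most $1$, with the following property. Consider the functions obtained by changing only its first bias, within the unit ball. Approximating all of them within $1/(40p)$, by the same architecture with weights of norm at most $7B$, requires width at least $2^{p/3}$.
\item For all $k,m\ge1$ there is an architecture with $T=B=4$ and $\Lambda\le C$ with the following property. Let $\epsilon=1/(9\sqrt m)$. With probability tending to one as $n\to\infty$, some $W\in\cW(G,k,0)$ requires $\rank P\ge k/(162\epsilon^2)$ in Theorem~\ref{thm:reg}.
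\end{enumerate}
\end{proposition}

Part (a) is a converse to Theorem~\ref{thm:main}. Updates of rank $k$ express every network of width $\lfloor k/M\rfloor$, and they express nothing beyond width $\widetilde O(kD/\epsilon^6)$, up to error $\epsilon$ and a constant factor in the norms. Part (b) shows that the theorem fails for a general initialization of bounded operator norm, already at rank one. Applying (a) to the networks of (b) shows that it also fails around a Gaussian initialization if the update is bounded only in operator norm. Part (c) shows that the regularity lemma has the optimal dependence on $k$ and $\epsilon$, up to the logarithm.

\paragraph{Connection to Training.}
Gradient descent in the norm $\|\cdot\|_{\HS}$ corresponds to the maximal update parametrization. By Lemma~\ref{lem:stab}(b) and duality, the nuclear norms of the gradients of $f_W(x)$ with respect to $W_1,\dots,W_M$ sum to at most $\Lambda$, wherever $f_W(x)$ is differentiable in $W$. Suppose that the loss is $1$-Lipschitz, the step sizes sum to $t$, and the iterates satisfy $\|W\|\le B$. Then $\rank_\delta(W-\sigma G)\le\Lambda t/\delta$, for any data, batch size and number of steps. At a fixed norm bound and accuracy, the width needed to represent the trained function is therefore at most nearly linear in the training time. This concerns representation only: extra width may still make the function easier to find.

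\section{Conclusion}

Around a Gaussian initialization, the expressive power of a network is governed by the numerical rank of its update. Once the width exceeds this rank by a factor polynomial in the input dimension and the accuracy, further neurons add nothing, in any architecture covered by Definition~\ref{def:arch}. We do not expect the exponent $6$ in Theorem~\ref{thm:main} or the dimension $17$ in Theorem~\ref{thm:nonuniv} to be optimal, and our constants grow at least exponentially with the depth. It remains open whether the narrow network can be kept at the same distance from its initialization as the wide one, and whether the regularity lemma holds for independent entries that are not Gaussian.

\appendix

\section{Proofs for Gaussian Kernels}\label{app:kernel}

In the appendices, $A$ denotes a quantity of the form $(T\Lambda)^C$ that may change from line to line. It absorbs $B$, $\kappa$, $M$ and absolute constants. We write $T_j$ for the set of linear instructions that use the $j$th weight. The \emph{row} $U_j(i)\in\R^{r_j}$ is defined by $(U_jy)(i)=U_j(i)\cdot y$. The row $V_j(i)$ is defined in the same way for a hidden weight, and is zero for an input weight.

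\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Setting $z=0$ in the second condition on $\phi$ gives $|\phi(0)|\le\kappa$. Suppose that the arguments of an instruction have norm at most $b\ge1$. In a $1$-trace, its result has norm at most $1+\max\{8Bb,\kappa(1+b)b\}$. Induction on the depth bounds all values. On bounded arguments, each instruction is Lipschitz in $x$, in $W$ and in its arguments, where we use the maximum of their norms. The constant depends only on $B$, $\kappa$ and the bound. A second induction gives (a) and (b). Once the scalars are frozen, the same induction applies to the values at a single neuron, which gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Fix $x$. For $t\in T_j$, let $e_t$ be the argument of instruction $t$, and put $g_t=(I-V_jV_j^*)e_t$. We show by induction that the scalars, the vectors $V_j^*e_t$, and the joint law of the neuron $i\in S$ and the variables $J_jg_t$ do not depend on the isometries.

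Every vector is a function of $i$ and the variables $J_jg_t$ created so far. This function is determined by the earlier scalars and the vectors $V_j^*e_t$. Hence the induction hypothesis determines the next inner product. At a linear instruction $t\in T_j$, it determines $V_j^*e_t$ and $\ip{g_s}{g_t}$ for $s\le t$ in $T_j$. The variables $J_jg_s$ up to instruction $t$ are jointly centered Gaussian and independent of $i$. They are independent for different $j$, and have covariances $\ip{g_s}{g_{s'}}$ for the same $j$. So their joint law is determined as well.
\end{proof}

\paragraph{Standard Gaussian Facts.}
A subset of a ball of radius $b$ in a $q$-dimensional normed space contains a $t$-net of size at most $(3b/t)^q$, for $t\le b$. For $d\le n$, a Gaussian tuple satisfies \cite{ds}
\begin{equation}\label{eq:norm}
\Prob(\|\Gamma\|>4)\le Te^{-2n}.
\end{equation}
Let $\Pi$ be the Hilbert--Schmidt projection onto the convex set $\{\|W\|\le8B\}$, and put $F(x,W)=f_{\Pi(W)}(x)$. By Lemma~\ref{lem:stab}(b), $F(x,\cdot)$ is $\Lambda$-Lipschitz in $\|\cdot\|_{\HS}$. In orthonormal bases, $\Gamma$ has independent $N(0,1/n)$ entries. Let $X,Y$ be fixed tuples with $\|Y\|\le3$. Since $3\sigma_j\le\Lambda$, the variable $F(x,X+\sigma\Gamma Y)$ is a $(\Lambda^2/\sqrt n)$-Lipschitz function of standard normal variables. Gaussian concentration gives
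\begin{equation}\label{eq:conc}
\Prob\bigl(|F(x,X+\sigma\Gamma Y)-\E F(x,X+\sigma\Gamma Y)|>\epsilon/4\bigr)\le2e^{-3\gamma n},
\qquad\gamma:=\frac{\epsilon^2}{100\Lambda^4}.
\end{equation}

\begin{lemma}[Gaussian Conditioning \cite{bolthausen,bm}]\label{lem:cond}
Make finitely many queries $G_je$ to a Gaussian tuple, where each pair $(j,e)$ is a measurable function of the earlier answers. Let $P_j$ project onto the span of the queries to $G_j$. Given the answers, $G$ has the law of $GP+\Gamma(I-P)$, with $\Gamma$ an independent Gaussian tuple. If the queries to each $G_j$ are orthonormal, the answers are independent vectors with independent standard normal coordinates.
\end{lemma}

\begin{proof}
Use induction on the number of queries. A query in the range of $P_j$ reveals nothing new. Any other query reveals $\Gamma_jq$ for a known unit vector $q$ orthogonal to that range. This vector has independent standard normal coordinates, and it is independent of $\Gamma_j(I-P_j-qq^*)$ and of the other components of $\Gamma$.
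\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Fix $x$ and $0<\alpha\le1/B$. We construct a trace of the kernel, and then a Gaussian tuple for which a sample of that trace is nearly a forward pass.

\emph{Step 1: a nondegenerate trace.}
Take independent standard normal variables $\zeta_t\in\cG_0$ for the linear instructions with hidden weights, and put $\zeta_t=0$ for those with input weights. Run the architecture on $S\times\Omega$. At an instruction $t\in T_j$ with argument $e_t$, set
\[
y_t=V_j^*e_t,\qquad g_t=e_t-V_jy_t+\alpha\zeta_t,\qquad v_t=U_jy_t+\sigma_jJ_jg_t .
\]
All other instructions are executed exactly. This is a $B\alpha$-trace of the weights \eqref{eq:kernel}. Its values are bounded by $\Lambda$, and its output is within $A\alpha$ of $f_\cK(x)$.

Let $\Sigma_j$ be the Gram matrix of $(g_t)_{t\in T_j}$. Each $e_t$ is a function of $i$ and of variables in $\cG_1,\dots,\cG_M$, so it is independent of all the $\zeta_s$. Hence $\Sigma_j\succeq\alpha^2I$ for a hidden weight. Gram--Schmidt gives $g_t=\sum_{s\le t}(L_j)_{ts}q_s$, with $(q_s)_{s\in T_j}$ orthonormal and $L_j$ the Cholesky factor of $\Sigma_j$. For an input weight we skip any $g_t$ that adds no new direction.

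The variables $\eta_s=J_jq_s$, over all $j$ and $s$, are independent and standard normal. Every vector in the trace is a function $v(i,\eta)$, and $e_t$ depends only on the $\eta_s$ with $s<t$. Each $v_t(i,\cdot)$ is $\sigma_j\|g_t\|$-Lipschitz. By Lemma~\ref{lem:stab}(c), every $v(i,\cdot)$ is therefore $A$-Lipschitz, uniformly in $i$.

\emph{Step 2: one sample per neuron.}
Give each $i\in[n]$ an independent copy $(\eta^i,\zeta^i)$ of $(\eta,\zeta)$. Hats denote the resulting vectors in $H_n$, so that $\hat v(i)=v(i,\eta^i)$ and $\hat g_t=\hat e_t-V_jy_t+\alpha\hat\zeta_t$. Scalars and vectors in $\R^d$ keep their values. The activations and mixings still hold exactly.

Write a vector of the trace, or a hidden $g_t$, as $u=m+w$, where $m(i)=\E_{\eta,\zeta}u$. By the Lipschitz bound and Gaussian concentration, $\E_{\eta,\zeta}w^4\le A$ for each $i$. For two such vectors, independence over $i$ gives
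\[
\E\ip{\hat u}{\hat u'}=\ip u{u'},\qquad
\Var\ip{\hat u}{\hat u'}\le\frac A{n^2}\sum_i\bigl(1+m(i)^2+m'(i)^2\bigr)\le\frac An .
\]
Similarly,
\[
\E\|V_j^*\hat e_t-y_t\|^2\le\frac A{n^2}\sum_i\|V_j(i)\|^2\le\frac{Ar}n .
\]
Let $\widehat\Sigma_j$ be the Gram matrix of $(\hat g_t)_{t\in T_j}$. By Markov's inequality, the following bounds hold together with probability at least $7/8$: every inner product instruction has error at most $A/\sqrt n$, and
\begin{equation}\label{eq:lln}
\|\widehat\Sigma_j-\Sigma_j\|_{\HS}\le A/\sqrt n,\qquad
\|V_j^*\hat e_t-y_t\|\le A\sqrt{r/n},\qquad\|\hat\zeta_t\|\le A .
\end{equation}

\emph{Step 3: the coupling.}
For a hidden weight, the vectors $\hat g_t$ are almost surely linearly independent, since $n\ge T$. Apply Gram--Schmidt to obtain $\hat g_t=\sum_{s\le t}(\widehat L_j)_{ts}\hat q_s$. For an input weight, $\hat q_s=q_s$ and $\widehat L_j=L_j$. With an independent Gaussian tuple $\Gamma'$, define
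\[
\Gamma_j=\sum_{s\in T_j}\hat\eta_s\hat q_s^*+\Gamma_j'\Bigl(I-\sum_{s\in T_j}\hat q_s\hat q_s^*\Bigr).
\]
Given $\hat\zeta$, each $\hat q_t$ is a function of the $\hat\eta_s$ with $s<t$. Thus the $\hat q_t$ form an adaptive sequence of orthonormal queries. By Lemma~\ref{lem:cond}, $(\hat\eta,\Gamma)$ has the same law as the answers of a Gaussian tuple to these queries, together with that tuple. In particular, $\Gamma$ is a Gaussian tuple.

For $W=UV^*+\sigma\Gamma(I-VV^*)$ and $t\in T_j$, direct substitution gives
\begin{equation}\label{eq:linerr}
W_j\hat e_t-\hat v_t=(U_j-\sigma_j\Gamma_jV_j)(V_j^*\hat e_t-y_t)-\sigma_j\alpha\Gamma_j\hat\zeta_t+\sigma_j\Gamma_j\sum_s(\widehat L_j-L_j)_{ts}\hat q_s .
\end{equation}
To bound the last term for a hidden weight, suppose that $\|\widehat\Sigma_j-\Sigma_j\|_{\HS}\le\alpha^2/2$. Differentiate the Cholesky factorization $\Sigma=LL^\top$ along the segment from $\Sigma_j$ to $\widehat\Sigma_j$. The matrix $L^{-1}\dot L$ is lower triangular, and adding its transpose gives $L^{-1}\dot\Sigma L^{-\top}$. Hence $\|\dot L\|_{\HS}\le\|L\|\|L^{-1}\|^2\|\dot\Sigma\|_{\HS}$. Since $\Sigma\succeq\alpha^2I/2$ on the segment, \eqref{eq:lln} gives $\|\widehat L_j-L_j\|_{\HS}\le A\alpha^{-2}n^{-1/2}$.

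Combine this with \eqref{eq:norm}, \eqref{eq:lln}, \eqref{eq:linerr} and Lemma~\ref{lem:stab}(a). With probability at least $3/4$, we have $\|W\|\le7B$ and
\[
|f_W(x)-f_\cK(x)|\le A\bigl(\alpha+\sqrt{r/n}+\alpha^{-2}n^{-1/2}\bigr),
\]
provided that the right side is at most $1$. Here $A$ does not depend on $\alpha$. Choose $\alpha=\epsilon/(12A)$. The hypothesis on $n$ then makes the right side at most $\epsilon/4$.

\emph{Step 4: all inputs.}
By Step 3 and \eqref{eq:conc}, the mean of $F(x,W)$ is within $\epsilon/2$ of $f_\cK(x)$. This statement concerns only the law of $\Gamma$. Hence $|F(x,W)-f_\cK(x)|\le3\epsilon/4$, except with probability $2e^{-3\gamma n}$. Take a union bound over an $\epsilon/(8\Lambda)$-net of $\cX$, whose size is at most $e^{\gamma n}$, and use \eqref{eq:norm}. The total failure probability is at most $e^{-\gamma n}$. Outside this event, $\|W\|\le7B$ and $F(\cdot,W)=f_W$. Lemma~\ref{lem:stab}(b) extends the estimate from the net to $\cX$ at a cost of $\epsilon/4$.
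\end{proof}

\section{Proofs for Model Compression}\label{app:compress}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\cX_0\subset\cX$ be a $\delta$-net. The hypothesis on $n$ ensures that
\[
|\cX_0|\le e^{\gamma n}\qquad\text{and}\qquad2e^{-3\gamma n}+Te^{-2n}\le e^{-2\gamma n}.
\]
A tuple with $\rank\Delta\le k$ and $\|\Delta\|\le2B$ can be written as $\Delta_j=X_jY_j^*$, with $\|X_j\|\le2B$, $\|Y_j\|\le1$ and at most $2nk$ real parameters in all. There are at most $(T+1)^k$ ways to distribute the rank. Discretizing the factors gives a $\delta$-net $\cD$ of these tuples, made of such tuples, with
\[
\log|\cD|\le Cnk\log(\Lambda/\epsilon).
\]
Put $q=\lceil(n+\log|\cD|)/(\gamma n)\rceil$, so that $q\le C\Lambda^4k\epsilon^{-2}\log(\Lambda/\epsilon)$.

\emph{Step 1: a fixed update and fixed inputs.}
Fix $\Delta\in\cD$ and $x_1,\dots,x_q\in\cX_0$, and let $\widetilde W=\sigma G+\Delta$. First query each $G_j$ on a basis of $(\ker\Delta_j)^\perp$. Then run the network $\widetilde W$ on $x_1,\dots,x_q$ in order, querying $G_j$ whenever $\widetilde W_j$ is applied to a vector. Let $\cF_a$ be generated by the answers up to the end of run $a$, and let $P^a$ be the corresponding tuple of projections. Then $\rank P^a\le k+Ta$ and $\Delta=\Delta P^a$. By Lemma~\ref{lem:cond}, the law of $\widetilde W$ given $\cF_a$ is that of
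\[
\widetilde W^a=\widetilde WP^a+\sigma\Gamma(I-P^a).
\]
Define the prediction $p_a(x)=\E_\Gamma F(x,\widetilde W^a)$ and the mistake event
\[
\mathcal M_a=\bigl\{\|GP^{a-1}\|\le4\ \text{ and }\ |f_{\widetilde W}(x_a)-p_{a-1}(x_a)|>\epsilon/4\bigr\}\in\cF_a .
\]
Its first condition is $\cF_{a-1}$-measurable. When that condition holds and $\|\Gamma\|\le4$, we have $\|\widetilde W^{a-1}\|\le4B$, so $F(\cdot,\widetilde W^{a-1})=f_{\widetilde W^{a-1}}$. Therefore \eqref{eq:norm} and \eqref{eq:conc} give $\Prob(\mathcal M_a\mid\cF_{a-1})\le e^{-2\gamma n}$, and
\[
\Prob(\mathcal M_1\cap\dots\cap\mathcal M_q)\le e^{-2\gamma nq}.
\]

\emph{Step 2: all updates and all inputs.}
The probability that some $\Delta\in\cD$ and some sequence in $\cX_0^q$ produce $q$ mistakes is at most
\[
|\cD|\,|\cX_0|^qe^{-2\gamma nq}\le|\cD|e^{-\gamma nq}\le e^{-n}.
\]
So, with probability at least $1-e^{-n/2}$, there is no such pair and $\|G\|\le4$. Fix such a $G$.

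\emph{Step 3: the projections.}
Let $W\in\cW(G,k,\delta)$. We have $\|W-\sigma G\|\le2B$. Discarding the singular values of $W-\sigma G$ that are at most $\delta$, and then rounding, gives $\Delta\in\cD$ with $\|W-\widetilde W\|\le2\delta$. Choose $x_1,x_2,\dots\in\cX_0$ one at a time so that each causes a mistake. By Step 2 this process stops after some $a<q$ choices, and then
\[
|f_{\widetilde W}(x)-p_a(x)|\le\epsilon/4\qquad\text{for all }x\in\cX_0 .
\]
Take $P=P^a$, which has the required rank. By \eqref{eq:norm} and \eqref{eq:conc}, with probability at least $1-e^{-\gamma n}$ over $\Gamma$, we have $\|\Gamma\|\le4$ and $|f_{\widetilde W^a}-p_a|\le\epsilon/4$ on $\cX_0$. Also $\|W'-\widetilde W^a\|\le2\delta$. By Lemma~\ref{lem:stab}(b), the two changes of weights cost $4\Lambda\delta$, and passing from $\cX_0$ to $\cX$ costs $2\Lambda\delta$. Thus $\|f_W-f_{W'}\|_\infty\le\epsilon/2+6\Lambda\delta=\epsilon$.
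\end{proof}

\paragraph{Two Sampling Inequalities.}
Let $\bar X$ be the average of $N$ independent copies of $X$. If $X$ takes values in a Hilbert space and $\|X\|\le b$, then Bernstein's inequality \cite{pinelis} gives, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
\|\bar X-\E X\|\le C\Bigl(\sqrt{u\,\E\|X\|^2/N}+bu/N\Bigr).
\end{equation}
If $X$ is a positive semidefinite $r\times r$ matrix with $\|X\|\le Q$ and $\|\E X\|\le b$, then the matrix Chernoff bound \cite{tropp} gives
\begin{equation}\label{eq:chern}
\Prob(\|\bar X\|>4b)\le re^{-Nb/Q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{Step 1: change of density.}
Put $\ell(i)=1+\sum_j(\|U_j(i)\|^2+\|V_j(i)\|^2)$, so that $\E_\mu\ell\le3B^2r$. For $0<\lambda\le1/2$, let
\[
w=1-\lambda+\lambda\ell/\E_\mu\ell,\qquad\mu'=w\mu .
\]
Then $\mu'$ is a probability measure, and $\E_\mu(\sqrt w-1)^2\le\E_\mu|w-1|\le2\lambda$. The map $Ou=u/\sqrt w$ is unitary from $L^2(S\times\Omega)$ under $\mu$ to the same space under $\mu'$. Define a kernel $\cK'$ on $(S,\mu')$ by $U_j'=OU_j$. For hidden weights set $V_j'=OV_j$ and $J_j'=J_jO^{-1}$. For input weights keep $V_j$ and $J_j$.

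Apply $O$ to every vector in the forward pass of $\cK$, and keep the scalars. Inner products and mixings hold exactly. By Definition~\ref{def:arch}, an activation has error
\[
\|\phi(u/\sqrt w)-\phi(u)/\sqrt w\|_{\mu'}=\|\sqrt w\,\phi(u/\sqrt w)-\phi(u)\|_\mu\le\kappa\sqrt{2\lambda}.
\]
A linear instruction with argument $e$ has error $\sigma_j(1-w^{-1/2})J_j(I-V_jV_j^*)e$, whose norm under $\mu'$ is at most $B\Lambda\sqrt{2\lambda}$. With $\lambda=\epsilon^2/A$, Lemma~\ref{lem:stab}(a) gives $\|f_\cK-f_{\cK'}\|_\infty\le\epsilon/2$. The rows of $\cK'$ satisfy
\[
\sum_j\bigl(\|U_j'(i)\|^2+\|V_j'(i)\|^2\bigr)\le\ell(i)/w(i)\le Q:=3B^2r/\lambda\le Ar\epsilon^{-2}.
\]
Each $V_j'$ is still an isometry, and $\|U_j'\|\le B$. From now on we work with $\cK'$ and drop the primes.

\emph{Step 2: sampling.}
Draw $i_1,\dots,i_N$ independently from $\mu$. Define $\widehat\cK$ on $[N]$ by the rows $\widehat U_j(a)=U_j(i_a)$ and $\widehat V_j(a)=V_j(i_a)$, keeping $V_j$ for input weights. Apply \eqref{eq:chern} to $U_j(i)U_j(i)^\top$ and to $V_j(i)V_j(i)^\top$. With probability at least $3/4$, all $\|\widehat U_j\|\le2B$ and all $\|\widehat V_j\|\le2$, so $\widehat\cK$ is a Gaussian kernel.

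Fix $x$ and $0<\alpha\le1$, and consider the forward pass of $\cK$. For $t\in T_j$, write $e_t$ and $v_t$ for the argument and the result, and put $y_t=V_j^*e_t$ and $g_t=e_t-V_jy_t$. For each vector set $\hat v(a,\omega)=v(i_a,\omega)$, and keep the scalars. Activations and mixings hold exactly. So do linear instructions with input weights, if we keep their isometries.

We have $v_t(i,\omega)=U_j(i)\cdot y_t+\sigma_j(J_jg_t)(\omega)$. By Lemma~\ref{lem:stab}(c), it follows that $\E_\omega v(i,\omega)^2\le AQ$ for every $i$ and every vector $v$. The same bound then holds for the hidden $g_t$. For a hidden weight, let
\[
Z_j(i)=\bigl(\E_\omega[g_s(i,\omega)g_t(i,\omega)]\bigr)_{s,t\in T_j}.
\]
This matrix is positive semidefinite and has norm at most $AQ$. Its mean $\Sigma_j$ is the Gram matrix of the $g_t$, and its sample average $\widehat\Sigma_j$ is the Gram matrix of the $\hat g_t$. We apply \eqref{eq:bern} to three kinds of functions of $i$:
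\[
X=\E_\omega[vv'],\qquad X=V_j(i)\,\E_\omega e_t,\qquad X=(\Sigma_j+\alpha^2I)^{-1/2}Z_j(i).
\]
The first is used for each inner product instruction $\ip v{v'}$, and the third is measured in the Hilbert--Schmidt norm. In each case $\|X\|\le AQ/\alpha$ and $\E\|X\|^2\le AQ$. For the first two, the second moment bound follows from Cauchy--Schwarz, the bound $AQ$ on one squared factor, and the bound $\Lambda$ on the $L^2$ norm of the other. For the third, $Z_j^2\preceq AQZ_j$ gives
\[
\E\|X\|_{\HS}^2\le AQ\tr\bigl((\Sigma_j+\alpha^2I)^{-1}\Sigma_j\bigr)\le AQT .
\]
Hence, if $N\ge AQu/\alpha^2$, all the sample averages are within $\alpha$ of their means, except with probability $6Te^{-u}$. Assume that this event holds.

\emph{Step 3: new isometries.}
Any positive definite matrices $Y,Y'$ satisfy
\[
\|Y^{1/2}-Y'^{1/2}\|_{\HS}\le\|Y^{-1/2}(Y-Y')\|_{\HS}.
\]
To see this, evaluate both matrices between an eigenvector of $Y$ with eigenvalue $b^2$ and an eigenvector of $Y'$ with eigenvalue $c^2$, and use $|b-c|\le|b^2-c^2|/b$. Taking $Y=\Sigma_j+\alpha^2I$ and $Y'=\widehat\Sigma_j+\alpha^2I$, we obtain $\|\Sigma_j^{1/2}-\widehat\Sigma_j^{1/2}\|\le3\alpha$.

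By polar decomposition there are orthonormal $\eta_s\in\cG_j$, for $s\in T_j$, with $J_jg_t=\sum_s(\Sigma_j^{1/2})_{ts}\eta_s$. The assignment $\hat g_t\mapsto\sum_s(\widehat\Sigma_j^{1/2})_{ts}\eta_s$ preserves inner products. Since $\cG_j$ has infinite dimension, it extends to an isometry $\widehat J_j:L^2([N]\times\Omega)\to\cG_j$. This isometry satisfies $\|\widehat J_j\hat g_t-J_jg_t\|\le3\alpha$. The corresponding weights \eqref{eq:kernel} of $\widehat\cK$ satisfy
\[
\widehat K_j\hat e_t-\hat v_t=(\widehat U_j-\sigma_j\widehat J_j\widehat V_j)(\widehat V_j^*\hat e_t-y_t)+\sigma_j(\widehat J_j\hat g_t-J_jg_t).
\]
So the sampled values form an $A\alpha$-trace for these weights. The isometries depend on $x$, which Lemma~\ref{lem:iso} permits. With $\alpha=\epsilon/A$, Lemma~\ref{lem:stab}(a) gives $|f_{\widehat\cK}(x)-f_\cK(x)|\le\epsilon/4$.

Finally, take $u=AD\log(2/\epsilon)$ and a union bound over an $\epsilon/(8\Lambda)$-net of $\cX$. The hypothesis on $N$ gives $N\ge AQu/\alpha^2$. With positive probability, $\widehat\cK$ is a Gaussian kernel and the estimate holds on the whole net. Lemma~\ref{lem:stab}(b) then gives error at most $\epsilon/2$ on $\cX$. Adding the error of Step 1 completes the proof.
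\end{proof}

\paragraph{Counting Narrow Networks.}
Take an $(\epsilon/\Lambda)$-net of the weights of width $N$ with norm at most $7B$. By Lemma~\ref{lem:stab}(b), the functions of these networks have an $\epsilon$-cover $\mathcal C_N$ in $\|\cdot\|_\infty$ with
\begin{equation}\label{eq:cover}
\log|\mathcal C_N|\le CTN(N+d)\log(\Lambda/\epsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the preceding results with accuracy $\epsilon'=\epsilon/40$. Fix $G$ with the property in Theorem~\ref{thm:reg}, and let $W\in\cW(G,k,\delta)$. Let $P$ be the tuple of projections given by that theorem, so that $\rank P\le r$. Choose isometries $V_j$ with $V_jV_j^*=P_j$, and put $U_j=W_jV_j$. This defines a Gaussian kernel $\cK$ on $[n]$, and
\[
UV^*+\sigma\Gamma(I-VV^*)=WP+\sigma\Gamma(I-P).
\]
The conclusions of Theorem~\ref{thm:reg} and Lemma~\ref{lem:real} each hold with probability greater than $1/2$ over $\Gamma$. Some $\Gamma$ satisfies both, so $\|f_W-f_\cK\|_\infty\le2\epsilon'$.

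For $N\ge N_0$, Lemma~\ref{lem:sample} gives a kernel $\widehat\cK$ on $[N]$ with $\|f_\cK-f_{\widehat\cK}\|_\infty\le\epsilon'$. Now let $\Gamma$ be a Gaussian tuple of width $N$, and put
\[
\widehat W=\sigma\Gamma+(\widehat U-\sigma\Gamma\widehat V)\widehat V^* .
\]
Its update has rank at most $r$. By Lemma~\ref{lem:real}, except with probability $\exp(-N\epsilon'^2/(100\Lambda^4))$, we have $\|\widehat W\|\le7B$ and $\|f_W-f_{\widehat W}\|_\infty\le4\epsilon'=\epsilon/10$. This proves (i).

For (ii), use this approximation at width $N_0$ together with \eqref{eq:cover}. The functions $f_W$, for $W\in\cW(G,k,\delta)$, are covered by at most $\exp(CTN_0^2\log(\Lambda/\epsilon))$ balls of radius $\epsilon/5$. Choose one such function in each ball that contains one. For $N\ge N_0^3$, a union bound shows that the construction above succeeds for all the chosen functions with the same $\Gamma$, with the stated probability. Every $f_W$ is within $2\epsilon/5$ of a chosen function, which proves (ii).
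\end{proof}

Corollary~\ref{cor:hs} follows by taking $k=\lceil B^2/\delta^2\rceil\le A\epsilon^{-2}$.

\begin{proof}[Proof of Corollary~\ref{cor:transformer}]
We reduce long sequences to short ones by sampling tokens; see \cite{lc} for a general treatment of such reductions. The constant $C_1$ may increase during the proof.

Fix weights of norm at most $7B$, of any width, and a sequence of $m$ tokens. Draw positions $a_1,\dots,a_\tau$ independently and uniformly from $[m]$. Give token $c$ of the sampled sequence the values that token $a_c$ has in the forward pass on the full sequence, and copy the attention logits in the same way. Keep the final average and the output. Only the attention instructions and the final average can be violated.

Consider attention at token $c$. It is the ratio of
\[
\frac1\tau\sum_{c'}\exp\bigl(\ip{u_{a_c}}{u'_{a_{c'}}}\bigr)z_{a_{c'}}
\qquad\text{and}\qquad
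\frac1\tau\sum_{c'}\exp\bigl(\ip{u_{a_c}}{u'_{a_{c'}}}\bigr).
\]
Given $a_c$, the terms with $c'\ne c$ are independent, and their means are the corresponding averages over the full sequence. All terms have norm at most $\Lambda e^\Lambda$, and the denominators are at least $e^{-\Lambda}$. The final average is also a sample average of bounded vectors. By \eqref{eq:bern} and a union bound, with probability at least $2/3$ all errors are at most $C_1\sqrt{\log\tau/\tau}$. Take $\tau=\lceil C_1\epsilon^{-3}\rceil$. By Lemma~\ref{lem:stab}(a), the outputs on the full and sampled sequences then differ by at most $\epsilon/3$.

On sequences of length $\tau$, with the input norm $\max_a\|x_a\|$, the encoder is an architecture with $T\le C_1\tau^2$ and $D=\tau d$. Apply Theorem~\ref{thm:main}(i) to it with accuracy $\epsilon/3$, obtaining $\widehat W$. For any full sequence, some sample is good for both $W$ and $\widehat W$. The triangle inequality finishes the proof.
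\end{proof}

\section{Proofs of the Implications for Approximation}\label{app:implications}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniv}]
Let $\epsilon\le1/16$, take $N_0$ from Corollary~\ref{cor:hs}, and put $\mathcal C=\bigcup_{N\le N_0}\mathcal C_N$. This set is deterministic, and \eqref{eq:cover} gives
\[
\log_2|\mathcal C|\le AD^2\epsilon^{-16}\log^5(2/\epsilon).
\]
Except with probability $\sum_{n\ge N_0}e^{-n/2}\le3e^{-N_0/2}$, every function in $\mathcal{NN}(B,R)$ is within $2\epsilon$ of $\mathcal C$.

By a volume comparison, $\cX$ contains at least $(8\epsilon)^{-D}$ points $x_a$ at mutual distance at least $8\epsilon$. For every choice of signs, the function $\sum_a\pm\max(4\epsilon-\|x-x_a\|,0)$ belongs to $\mathrm{Lip}(\cX)$. Any two of these functions are at distance at least $8\epsilon$. Thus each element of $\mathcal C$ is at distance less than $4\epsilon$ from at most one of them. If
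\begin{equation}\label{eq:count}
(8\epsilon)^{-D}>AD^2\epsilon^{-16}\log^5(2/\epsilon),
\end{equation}
then one of them, say $g$, is at distance at least $4\epsilon$ from $\mathcal C$. On the event above, $g$ is at distance at least $2\epsilon$ from $\mathcal{NN}(B,R)$.

For $D\ge17$, inequality \eqref{eq:count} holds for all small $\epsilon$, and the failure probability tends to zero with $\epsilon$. This proves (i). For $\epsilon=1/16$, it holds as soon as $D\ge C\log(T\Lambda)$, and $3e^{-N_0/2}\le e^{-D}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) The isometry $\iota:H_m\to H_n$ given by $\iota u=\sqrt{n/m}\,(u,0)$ has an adjoint that commutes with ReLU. For a hidden weight, set
\[
W_j=\iota W_j'\iota^*+(I-\iota\iota^*)\sigma_jG_j .
\]
For the first layer and the biases, use the same formula with $\iota W_j'$ as the first term. Each update has its range in $\iota H_m$, so its rank is at most $m$. By induction over the layers, the activations satisfy $\iota^*h=h'$. For the readout, make the rank-one change that turns the readout vector into $\iota a'$. The output is then $\ip{\iota a'}h=\ip{a'}{h'}$.

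(b) As in \cite[Theorem~3]{ms}, the initialization encodes the index of the input and the update encodes all the labels. Here the decoding is done by ReLU layers.

Let $\mathcal I=\{1,2\}^p$. Take as neurons a discrete cube with independent uniform signs $s_{a,c}$, $s'_E$ and $t_{i,E}$, where $a\in[p]$, $c\in\{1,2\}$, $i\in\mathcal I$ and $E\subseteq\mathcal I$. The products $\chi_{i,E}=s'_E\prod_as_{a,i_a}$ are orthonormal. Index the standard basis of $\R^{2p}$ by the pairs $(a,c)$, and define
\[
W_1e_{a,c}=s_{a,c},\qquad W_2=\sum_{E}\sum_{i\in E}t_{i,E}\,\chi_{i,E}^* .
\]
Both operators have norm $1$. Let both biases be zero, and let the readout vector be the constant $1$.

Change the first bias to $p^{-1/2}s'_E$, and consider the unit vector $x_i=p^{-1/2}\sum_ae_{a,i_a}$. The first activation is
\[
h=p^{-1/2}\,\ReLU\Bigl(s'_E+\sum_as_{a,i_a}\Bigr).
\]
It is orthogonal to every $\chi_{i',E'}$ except $\chi_{i,E}$, because each of the others contains a sign on which $h$ does not depend. On the even integers, $\frac14(\ReLU(z+2)-2\,\ReLU(z)+\ReLU(z-2))$ equals $\frac12$ at zero and vanishes elsewhere. Averaging first over two of the $p+1$ signs therefore gives
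\[
|\ip h{\chi_{i,E}}|=\frac1{2\sqrt p}\,2^{-(p-1)}\binom{p-1}{(p-1)/2}\ge\frac1{4p}.
\]
So the output at $x_i$ is at least $1/(8p)$ if $i\in E$, and is zero otherwise. With $\epsilon=1/(40p)$, we obtain $2^{2^p}$ functions at mutual distance at least $5\epsilon$. If networks of width $N$ approximate all of them within $\epsilon$, then $|\mathcal C_N|\ge2^{2^p}$. By \eqref{eq:cover}, this forces $N\ge2^{p/3}$ for large $p$.

(c) Let $d=km$, and divide $[d]$ into blocks $I_1,\dots,I_k$ of size $m$. The input is a pair $(x,x')$ of vectors in the unit ball of $\R^d$, and the output is $\ip{|W_1x|}{W_2x'}$. Take $\sigma_1=1$ and $\sigma_2=0$. Let $W_1=G_1$, and set
\[
W_2e_c=m^{-1/2}\sum_{a\in I_c}\bigl(|G_1e_a|-\sqrt{2/\pi}\bigr)\quad(c\le k),\qquad W_2e_c=0\quad(c>k).
\]
Let $\rho(t)$ be the covariance of $|Z|$ and $|Z'|$ for jointly standard normal variables with correlation $t$. The Hermite expansion of the even function $|\cdot|$ gives $0\le\rho(t)\le vt^2$, where $v=\rho(1)=1-2/\pi$. As $n\to\infty$, we have in probability $\|W_2\|\to\sqrt v$ and $f_W(e_a,e_c)\to v/\sqrt m$ for $a\in I_c$.

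Now consider $W'=WP+\sigma\Gamma(I-P)$. For fixed $P$, the law of large numbers gives
\[
f_{W'}(e_a,e_c)\to m^{-1/2}\sum_{c'\le k}\ip{P_2e_c}{e_{c'}}\sum_{a'\in I_{c'}}\rho\bigl(\ip{P_1e_a}{e_{a'}}\bigr),
\]
and the limit is at most $v\|P_1e_a\|^2/\sqrt m$. The convergence is uniform in $P$. Indeed, $P$ ranges over a compact set that does not depend on $n$, and the output is Lipschitz in $P$ with a constant that is bounded with high probability. If $\rank P_1\le km/2$, some $a$ has $\|P_1e_a\|^2\le1/2$. The error at the corresponding input is then at least $v/(2\sqrt m)-o(1)$, which exceeds $\epsilon$. Hence $\rank P>km/2=k/(162\epsilon^2)$.
\end{proof}

\end{document}
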